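\documentclass[oneside,british]{amsart}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Simulation of truncated Gaussian pairs]{Simulation of truncated
Gaussian pairs with acceptance rate at least one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bivariate Gaussian distribution truncated to a rectangle can be simulated
by rejection, with a closed-form set-up and an acceptance rate bounded away
from zero uniformly in the parameters. Chopin (2011) designed such a sampler
by distinguishing six cases. He obtained the bound $0.22$ in five of them,
and his experiments suggested $0.5$ for semi-finite intervals and $0.47$ for
finite ones. We give one sampler for all rectangles, and a short proof that
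its acceptance rate is at least $1/2$. The proof uses no estimate of the
Gaussian distribution function: it comes down to the fact that a right
triangle is half of a rectangle. In dimension $d$, the same argument gives
$1/d!$.
\end{abstract}
\maketitle

\section{Introduction}

Let $X=(X_1,X_2)$ be a Gaussian vector with non-singular covariance matrix
$\Sigma$, and let $R=[a_1,b_1]\times[a_2,b_2]$, where
$-\infty\le a_i<b_i\le+\infty$ and infinite end points are excluded from the
intervals. We wish to simulate $X$ given that $X\in R$. We write $\varphi$
and $\Phi$ for the $N(0,1)$ density and distribution function,
$TN_{[a,b]}(\theta,\sigma^2)$ for $N(\theta,\sigma^2)$ truncated to $[a,b]$,
and $\wedge$, $\vee$ for minimum and maximum.

This problem arises when a Gibbs sampler updates two constrained variables
together, for instance in probit models \citep{AC}. Each set of parameters
then serves for a single draw. The sampler should therefore be efficient for
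every input, and should not begin with a numerical exploration of its target.

\citet{Chopin} builds such a sampler from univariate truncated Gaussian
variates and a few evaluations of $\Phi$. He works mainly with the marginal
density of $X_1$, and has four cases for semi-finite intervals ($S^+$, $S^-$,
$M^+$, $M^-$) and two for finite intervals ($M^3$, $T$). Estimates of the
Mills ratio, with numerically tuned constants, bound the acceptance rate from
below by $0.22$ in the first four cases. The bound $0.477$ is stated for
$M^3$ with the calculations omitted, and case $T$ is assessed by simulation
only. His experiments point to $1/2$ for semi-finite intervals and $0.477$
for finite ones. We prove the existence of a sampler that achieves the larger
of these two constants for all inputs.

\begin{theorem}
For every non-singular bivariate Gaussian distribution and every rectangle
$R$, the rejection algorithm of Section~\ref{sub:principle} returns an exact
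draw from the truncated distribution, and its acceptance rate is at least
$1/2$. The set-up requires at most eight evaluations of $\Phi$. Each attempt
requires two univariate truncated Gaussian variates and two uniform variates.
The remaining work, in the set-up and in each attempt, is a bounded number of
arithmetic operations, comparisons, square roots and exponentials.
\end{theorem}

The simplification comes from never forming the marginal density. We cut the
plane into six cones at the mode, and treat them all alike. On each cone, the
target is at most the product of its restrictions to the two edges, and by
convexity its integral is at least half that of this product. The proposal is
thus not Chopin's. Some change is needed to reach $1/2$: the Appendix, on
which the Theorem does not depend, shows that the worst-case rate of his
semi-finite sampler, as printed, is $0.453\ldots$

Several ingredients have precedents. \citet{Leydold} builds envelopes for
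log-concave densities cone by cone, from tangent planes, and \citet{MB}
centre a Gaussian proposal at the constrained mode. Our six directions are,
up to sign, an obtuse superbase in the sense of \citet{CS}. The comparison of
a triangle with a rectangle is the elementary planar case of the inequality
of \citet{Meyer}; see \citet{Liak} for functional versions. None of these
results is assumed below.

One could instead apply a universal method to the marginal density of $X_1$,
which is log-concave. The method of \citet{Dev84} has rate $1/4$, but needs
the mode of this density and its normalising constant. A three-piece envelope
reaches $1-1/e$ \citep{Dev14,Power}, but needs the mode and two level points,
which here are roots of transcendental equations. Likewise, the tilting
method of \citet{Botev} starts by solving a saddle-point problem numerically.
Other rejection samplers are due to \citet{Martino} and \citet{Botts}; we
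know of no uniform bound on their acceptance rates.

Section~\ref{sec:bi} describes the algorithm and proves the Theorem.
Section~\ref{sec:d} deals with higher dimensions, and Section~\ref{sec:concl}
offers some closing remarks.

\section{Bi-dimensional case: finite or semi-finite intervals}\label{sec:bi}

After standardising, and changing the sign of $X_2$ if necessary, we may
assume that $X$ has zero mean, unit variances and correlation $\rho\in[0,1)$.
Put $\nu^2=1-\rho^2$ and
\[
\ip{x}{y}=x'\Sigma^{-1}y
=\{x_1y_1+x_2y_2-\rho(x_1y_2+x_2y_1)\}/\nu^2 .
\]
Let $m$ be the mode of the target, that is, the minimiser of $\ip{x}{x}$ over
$R$; a formula for it is given in Section~\ref{sub:cost}. Given $X\in R$, the
density of $X-m$ is proportional to
\begin{equation}\label{eq:f}
f(z)=\exp\left\{-\ip{m}{z}-\tfrac12\ip{z}{z}\right\}I(m+z\in R).
\end{equation}
By the choice of $m$, we have $0\le f\le f(0)=1$. For $0<y<1$, the set
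$\{f>y\}$ is the intersection of an ellipse and a rectangle, so it is bounded
and convex.

\subsection{Principle of the algorithm}\label{sub:principle}

Consider the six directions
\[
e_1=(1,0),\quad e_2=(1,1),\quad e_3=(0,1),\quad
e_4=-e_1,\quad e_5=-e_2,\quad e_6=-e_3,
\]
with indices read modulo $6$. The cones $C_k=\{ue_k+ve_{k+1}:u,v\ge0\}$ tile
the plane, and $\det(e_k,e_{k+1})=1$. Two consecutive directions have the
following properties:
\begin{itemize}
\item[(a)] they lie in a common closed quadrant;
\item[(b)] $\kappa_k=\ip{e_k}{e_{k+1}}$ is non-negative, since it equals
$\rho/\nu^2$ for $k=3,6$, and $(1-\rho)/\nu^2$ otherwise.
\end{itemize}
Let $x=m+ue_k+ve_{k+1}$, with $u,v\ge0$. By (a), each coordinate of $m+ue_k$
and of $m+ve_{k+1}$ lies between the corresponding coordinates of $m$ and
$x$. Both points therefore belong to $R$ if $x$ does. Expanding the quadratic
form in \eqref{eq:f} now gives
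\begin{equation}\label{eq:factor}
f(ue_k+ve_{k+1})=f(ue_k)\,f(ve_{k+1})\;e^{-\kappa_kuv}I(x\in R),
\end{equation}
and, by (b), the factor $e^{-\kappa_kuv}I(x\in R)$ lies in $[0,1]$. Set
\[
w_k=\int_0^\infty f(ue_k)\,du,\qquad W=\sum_{k=1}^6w_kw_{k+1},
\]
so that $W\ge\int f>0$. The algorithm is as follows.
\begin{enumerate}
\item Choose $k\in\{1,\ldots,6\}$ with probability $w_kw_{k+1}/W$.
\item Draw $u,v\ge0$ independently, from the univariate truncated Gaussian
densities $f(ue_k)/w_k$ and $f(ve_{k+1})/w_{k+1}$.
\item Return $x=m+ue_k+ve_{k+1}$ with probability
$e^{-\kappa_kuv}I(x\in R)$; otherwise go back to Step 1.
\end{enumerate}
By \eqref{eq:factor}, and because the determinants equal one, a given attempt
returns a point of $m+B$ with probability $W^{-1}\int_Bf$, for any Borel set
$B$. Hence the algorithm is exact, and its acceptance rate is $W^{-1}\int f$.

\subsection{Lower bound for the acceptance rate}

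\begin{lemma}
Let $F:[0,\infty)^2\to[0,1]$ be such that $F(0,0)=1$ and $\{F>y\}$ is bounded
and convex for all $y\in(0,1)$. Then
\[
\iint F(u,v)\,du\,dv\ \ge\ \frac12\iint F(u,0)F(0,v)\,du\,dv .
\]
\end{lemma}

\begin{proof}
Fix $y\in(0,1)$. The set $\{F>y\}$ meets the two axes in segments that start
at the origin, of lengths $\alpha$ and $\beta$, say. It contains the triangle
they span, so its area is at least $\alpha\beta/2$. On the other hand, since
$F\le1$, the product $F(u,0)F(0,v)$ can exceed $y$ only if both factors do.
The set where this happens lies in $[0,\alpha]\times[0,\beta]$, and has area
at most $\alpha\beta$. Integrating the two areas over $y$ gives the result.
\end{proof}

With $F(u,v)=f(ue_k+ve_{k+1})$, the Lemma reads
$\int_{C_k}f\ge w_kw_{k+1}/2$. Summing over $k$ gives $\int f\ge W/2$: the
acceptance rate is at least $1/2$.

\subsection{Computational cost}\label{sub:cost}

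It remains to write the set-up in closed form. Let
$P_i(s)=a_i\vee(s\wedge b_i)$ be the projection onto $[a_i,b_i]$, and let
$c_i=P_i(0)$. Then the mode is
\begin{equation}\label{eq:mode}
m=\bigl(P_1(\rho c_2),\,P_2(\rho c_1)\bigr).
\end{equation}
Indeed, $\ip{x}{x}$ is smooth and convex, and $R$ is a product of intervals,
so it suffices to check that the point \eqref{eq:mode} is optimal in each
coordinate separately. This means that $m_1=P_1(\rho m_2)$ and
$m_2=P_2(\rho m_1)$. By symmetry, assume $|c_2|\le|c_1|$. On
$J=[-|c_1|,|c_1|]$, the function $P_1$ is constant and equal to $c_1$. Thus
$m_1=c_1$, and $m_2=P_2(\rho m_1)$. Moreover, $m_2$ lies between $\rho c_1$
and $c_2$, so $\rho m_2\in J$ and $P_1(\rho m_2)=m_1$, as required.

Completing the square in \eqref{eq:f} shows that $f(ue_k)$, for $u\ge0$, is
an unnormalised $TN_{[0,\ell_k]}(\theta_k,\sigma_k^2)$ density, and that
\[
w_k=\frac{\sigma_k}{\varphi(\theta_k/\sigma_k)}
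\left\{\Phi\left(\frac{\theta_k}{\sigma_k}\right)
-\Phi\left(\frac{\theta_k-\ell_k}{\sigma_k}\right)\right\},
\]
where $\theta_{k+3}=-\theta_k$, $\sigma_{k+3}=\sigma_k$, and
\[
\begin{array}{c|cccc}
k&\theta_k&\sigma_k^2&\ell_k&\ell_{k+3}\\ \hline
1&\rho m_2-m_1&\nu^2&b_1-m_1&m_1-a_1\\
2&-(m_1+m_2)/2&(1+\rho)/2&\ell_1\wedge\ell_3&\ell_4\wedge\ell_6\\
3&\rho m_1-m_2&\nu^2&b_2-m_2&m_2-a_2
\end{array}
\]
If $m$ is on the boundary of $R$, at least two of the $\ell_k$ vanish, so
eight evaluations of $\Phi$ are enough. Otherwise $m=0$, all the $\theta_k$
vanish, and six are enough. Steps 1 and 3 each take one uniform variate. This
completes the proof of the Theorem.

The variates of Step 2 may come from inversion, or from the univariate
algorithms of \citet{Robert} or \citet[Section 2]{Chopin}. As in the latter
paper, they count as basic operations when the acceptance rate is computed.

\section{Extension to three or more dimensions}\label{sec:d}

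Now let $X\sim N_d(0,\Sigma)$, with $\Sigma$ non-singular, and let $R$ be a
product of $d$ intervals. The mode $m$ minimises $\ip{x}{x}=x'\Sigma^{-1}x$
over the affine hull of some face of $R$. It is therefore found by solving at
most $3^d$ linear systems and keeping the best solution that lies in $R$.
Define $f$ by \eqref{eq:f}.

To obtain suitable cones, write $\Sigma^{-1}=L'L$ with $L$ square, and cut
$\mathbb{R}^d$ along the $2d$ hyperplanes $z_i=0$ and $(Lz)_i=0$. Each piece
is a pointed polyhedral cone with at most $2d$ facets. Subdivide it into
simplicial cones spanned by its extreme rays. The total number of cones is
bounded by a function of $d$. The generators $g_1,\ldots,g_d$ of any one of
them lie in a common closed orthant, which is property (a). So do
$Lg_1,\ldots,Lg_d$, whence $\ip{g_i}{g_j}\ge0$, which is property (b). For
$u_i\ge0$ and $z=\sum_iu_ig_i$, identity \eqref{eq:factor} becomes
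\[
f(z)=\Bigl\{\prod_if(u_ig_i)\Bigr\}
\exp\Bigl\{-\sum_{i<j}\ip{g_i}{g_j}u_iu_j\Bigr\}I(m+z\in R).
\]
Choose a cone with probability proportional to
$|\det(g_1,\ldots,g_d)|\prod_i\int_0^\infty f(ug_i)\,du$, draw the $u_i$
independently from densities proportional to $f(u_ig_i)$, and accept $m+z$
with probability equal to the product of the last two factors above. The
output is exact, as before. In the proof of the Lemma, the triangle becomes a
simplex, which fills a fraction $1/d!$ of the corresponding box. The
acceptance rate is therefore at least $1/d!$, for all $\Sigma$ and $R$.

\citet[Section 5]{Chopin} discusses the larger bound $2^{-(d-1)}$ for
semi-finite intervals, under sign conditions on $\Sigma^{-1}$ and the
truncation points. His recursions start from a bivariate sampler with rate at
least $1/2$, and the Theorem supplies one.

\section{Conclusion}\label{sec:concl}

The constant $1/2$ is the best possible for our bivariate algorithm. For
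$R=[0,\varepsilon]^2$ and $\varepsilon\to0$, we have
$\int f\sim\varepsilon^2$ and $W\sim2\varepsilon^2$. We have not compared
running times with those of Chopin's samplers, and a better worst case does
not imply a faster program on typical inputs. In higher dimensions the number
of cones grows quickly, so the construction of Section~\ref{sec:d} can be of
practical use only for small $d$.

\section*{Appendix: Acceptance rates of Chopin's semi-finite samplers}

For comparison, we bound the rates of the four samplers of
\citet[Section 3]{Chopin} themselves. Samplers $S^+$, $M^-$ and $M^+$ have
rate at least $1/2$, while the infimum of the rate of $S^-$ is $0.453\ldots$
This improves the bounds $0.416$ and $0.22$ of his Appendix B. We refer to
the printed formulae, and have not examined his programs.

Here $b_1=b_2=+\infty$, $a_1\ge a_2$ and $-1<\rho<1$. Put
\[
t=(a_2-\rho a_1)/\nu,\qquad t'=(a_1-\rho a_2)/\nu\ge t,\qquad
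Y=(X_1-a_1)/\nu .
\]
Let $\psi(s)=\Phi(-s)/\varphi(s)$, and let $Y_s$ have density
$e^{-sy-y^2/2}/\psi(s)$ on $y\ge0$. Direct integration gives
\[
h(s):=E\,Y_s=-(\log\psi)'(s)=1/\psi(s)-s=E\,\psi(s+Y_s).
\]
Comparing likelihood ratios shows that $Y_s$ decreases stochastically with
$s$, and that $sY_s$, for $s>0$, increases stochastically towards a unit
exponential variable. Hence $h$ decreases, while $sh(s)$ increases on
$(0,\infty)$ and is at most $1$. Write $\gamma=h(0)=\sqrt{2/\pi}$.

\subsection*{Case $S^+$}
The rate is $P(X_2\ge a_2\mid X_1\ge a_1)$ under the untruncated
distribution. Either $\rho\ge0$ and $t\le0$, so that
$P(X_2\ge a_2\mid X_1)=\Phi(\rho Y-t)\ge1/2$ when $X_1\ge a_1$; or
$\Phi(a_1)\le1/3$, so that the rejection probability is at most
$\Phi(a_2)/\Phi(-a_1)\le1/2$. The first of these arguments, which is
Chopin's, also covers the first mixture component of $M^-$ and of $M^+$, on
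which $\rho Y\ge t$.

\subsection*{Cases $S^-$ and $M^-$}
In case $S^-$, we have $\rho<0$ and $t\ge0$. The sampler proposes $Y=Y_{t'}$
and, by his (3.7), accepts with probability $(\gamma\vee t)\psi(t+|\rho|Y)$.
Since $\psi$ decreases, the rate is at least
\[
(\gamma\vee t)\,E\,\psi(t+Y_t)=(\gamma\vee t)\,h(t)\ge\gamma h(\gamma)
=0.453\ldots
\]
This value is approached when $a_1=a_2=\gamma\nu/(1-\rho)$ and $\rho\to-1$,
because then $t=t'=\gamma$. The second component of $M^-$ is the same sampler
with $a_1$ raised to $a_2/\rho$. There $t=0$, and the rate is at least
$\gamma h(0)=2/\pi$.

\subsection*{Case $M^+$}
Here $\rho\ge0$ and $t>0$. Let $\lambda=0.68<\gamma$ and
$\chi(s)=e^{\lambda s}\psi(s)$. The second component draws $Y$ from the law
of $Y_{t'-\rho\lambda}$ conditioned on $\rho Y\le t$. In accordance with his
(3.10), it accepts with probability
$\chi(t-\rho Y)/\{\chi(0)\vee\chi(t)\}$. On $[0,\infty)$, the derivative
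$(\log\chi)'=\lambda-h$ lies in $[\lambda-\gamma,\lambda]$, and it is
non-negative beyond $1/\lambda$.

If the denominator is $\chi(0)$, the acceptance probability is therefore
always at least $e^{-(\gamma-\lambda)/\lambda}>1/2$. If it is $\chi(t)$, the
acceptance probability is at least $e^{-\lambda\rho Y}$. Now
$E(\rho Y)\le\gamma$: either $t\le\lambda$, and then $\rho Y\le\lambda$; or
$t'-\rho\lambda\ge0$, and then $E\,Y\le h(0)$. By Jensen's inequality, the
rate is at least $e^{-\lambda\gamma}>1/2$.

\end{document}
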